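\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\PG}{\bP_{\mathrm G}}
\newcommand{\PB}{\bP_{\mathrm B}}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Trade-offs in the Memorization of Individual Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman, Kornowski and Lyu showed that two strong data processing inequalities force every accurate classifier to retain information about its training set as a whole. Such a bound does not imply that anything is retained about any particular example. We strengthen their theorem to a lower bound on the information about a small random subset of the examples. For Gaussian clustering in dimension $d$, the amounts $I_1,\dots,I_n$ memorized about the individual examples must satisfy $\sum_i\sqrt{I_i}=\Omega(\sqrt d)$. This implies their $\Omega(d/n)$ bound and describes all achievable allocations up to a constant factor. For Boolean clustering, the necessary memorization per example is $\Theta(d/n^2)$ until $n\approx d^{1/3}$, and is then exactly zero. We determine the necessary memorization of $k$ examples for every $k$; it changes form at the thresholds $d^{1/3},d^{2/5},d^{3/7},\dots$. We also find the thresholds for every centered prior on the coordinate biases. Finally, we show that avoiding the memorization of individual Boolean examples raises the memorization of the whole training set from about $d/n$ to about $d^2/n^3$.
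\end{abstract}

\tableofcontents

\section{Introduction}

Trained models can reproduce parts of their training data \cite{carlini}, and it is important to know when the learning task itself makes this unavoidable. Brown, Bun, Feldman, Smith and Talwar \cite{BBFST} formalized the question through the \emph{excess memorization} $I(M;X_{1:n}\mid\theta)$. Here $M$ is the model, $X_{1:n}$ is the training set, and $\theta$ specifies the data distribution. They proved that a learner who sees a single $d$-dimensional example of a cluster may have to memorize $\Omega(d)$ bits of it.

Feldman, Kornowski and Lyu \cite{FKL} extended this to $n$ examples. Their main theorem \cite[Theorem 3.7]{FKL} assumes two strong data processing inequalities (SDPIs). The first, with coefficient $\tau$, relates $\theta$ to the training set. The second, with coefficient $\rho$, relates a fresh example $X$ to the training set. The conclusion is
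\begin{equation}\label{eq:FKL}
I(M;X_{1:n}\mid\theta)\ \ge\ \frac{1-\tau}{\rho}\,I(M;X).
\end{equation}
They obtained trade-offs of order $d/n$ for Gaussian clustering, $d/n$ for Boolean clustering with $n\lesssim\sqrt d$, and $d/4^n$ for a sparse Boolean problem with $n\lesssim\log d$. All three are tight up to logarithmic factors.

One feature of the single-example result is lost in this extension. Privacy concerns what a model reveals about one person's record, and for $n>1$ the bound \eqref{eq:FKL} says nothing about that. In the sparse problem, for instance, the coordinate-wise product of three training examples is distributed as a fresh example and, given $\theta$, is independent of any two of them. A model trained on this product is accurate and has memorized no example. This paper asks when learning requires the memorization of \emph{individual} examples, or of small groups of them.

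\subsection{Our Contribution}

\paragraph{Memorization of $k$ examples.}
Let $\mem_{n,k}$ be the average of $I(M;X_T\mid\theta)$ over the sets $T$ of $k$ training examples. The quantity studied in \cite{FKL} is $\mem_n=\mem_{n,n}$, and $\mem_n\ge\frac nk\mem_{n,k}$ always holds. A lower bound of $kd/n^2$ on $\mem_{n,k}$ therefore implies a lower bound of $d/n$ on $\mem_n$, and it is stronger the smaller $k$ is.

\paragraph{SDPIs imply memorization of small subsets (Theorem~\ref{thm:main}).}
Suppose that each $X_i$ is a noisy version of a more informative variable $Y_i$, and that given $\theta$ the noise contracts information by a factor $\gamma_i$. If the two SDPIs hold for $Y_{1:n}$, we prove that
\[
\E_T\, I(M;X_T\mid\theta)\ \ge\ \frac{1-\tau}{\rho}\,I(M;X),
\]
where $T$ contains each $i$ independently with probability $\gamma_i$. The case $Y_i=X_i$, $\gamma_i=1$ is \eqref{eq:FKL}. For product distributions on finite alphabets, suitable variables $Y_i$ always exist, and only the hypotheses of \cite{FKL} at a larger sample size are needed (Corollary~\ref{cor:free}).

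\paragraph{A bound from single-example conditions (Theorem~\ref{thm:product}).}
Our second general bound needs no SDPI for the dataset. It applies to every problem with i.i.d.\ weakly informative coordinates, over any alphabet and under any prior for the coordinates. At the signal strength used in \cite{FKL}, it gives $\mem_{n,1}=\Omega(d/n^2)$ for every such problem as long as $n\le cd^{1/3}$.

\paragraph{Applications and matching upper bounds (Theorems~\ref{thm:gauss}, \ref{thm:bool} and \ref{thm:price}).}
In Gaussian clustering, for every $n$, an accurate learner satisfies
\[
\sum_{i=1}^n\sqrt{I(M;X_i\mid\theta)}=\Omega(\sqrt d).
\]
Conversely, any allocation of information among the examples that meets this bound with a large enough constant suffices for learning.

Boolean clustering has essentially the same trade-off for $\mem_n$ when $n\lesssim\sqrt d$, but it behaves differently on small subsets. For each fixed $j\ge1$ and $d^{(j-1)/(2j-1)}\ll n\ll d^{j/(2j+1)}$, the necessary memorization is
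\[
\mem_{n,k}=\begin{cases}0,&k<j,\\ \Theta\big(\sqrt d\,\min\{r,r^j\}\big),&k\ge j,\end{cases}
\qquad\text{where } r=\frac{k\sqrt d}{n^2}.
\]
The first three ranges are shown below. The last column is the trade-off found, up to logarithmic factors, in \cite{FKL}.
\begin{center}
\begin{tabular}{l|cccc}
 & $k=1$ & $k=2$ & $k=3$ & $k=n$\\ \hline
$n\ll d^{1/3}$ & $d/n^2$ & $d/n^2$ & $d/n^2$ & $d/n$\\
$d^{1/3}\ll n\ll d^{2/5}$ & $0$ & $d^{3/2}/n^4$ & $d^{3/2}/n^4$ & $d/n$\\
$d^{2/5}\ll n\ll d^{3/7}$ & $0$ & $0$ & $d^2/n^6$ & $d/n$
\end{tabular}
\end{center}
We prove a corresponding result for every centered prior on the coordinate biases. The thresholds are then given by a polynomial interpolation problem on the support of the prior.

The zeros in the table come at a cost. For $n\le d^{1/2-\epsilon}$, every accurate learner for Boolean clustering satisfies
\[
\mem_{n,1}=\Omega(d/n^2)\qquad\text{or}\qquad \mem_n\ge d^{2-\epsilon}/n^3 .
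\]
Each alternative is stronger than $\mem_n=\Omega(d/n)$, and the second is tight up to the factor $d^\epsilon$.

\subsection{Related Work}

The closest works are \cite{BBFST,FKL} and the recent paper of Feldman, Lyu and Talwar \cite{FLT}. The latter uses the inequality $\mem_n\ge\frac{1-\tau}{\tau}I(M;\theta)$ to prove tight bounds for mean estimation, selection and PCA. Those bounds also concern the entire sample, and Theorem~\ref{thm:main} extends this inequality to subsets as well.

Information about individual examples and random subsets has been used to bound generalization error \cite{BZV,negrea}. It is known that it can vanish for an output that depends on the data. Harutyunyan, Ver Steeg and Galstyan \cite{HVG} construct a learner that is independent of each example and still has a large generalization gap. Rassouli, Rosas and G\"und\"uz \cite{RRG} study outputs that are independent of each example but informative about a latent variable, and characterize their existence by a null-space condition. Our Boolean learners use the same idea of linear constraints, with independence required conditionally on $\theta$. What is new here is the number of examples at which this becomes compatible with high-dimensional classification, and the memorization required on either side of that number.

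Fingerprinting arguments \cite{BUV,DSSUV} show that accurate mean estimators correlate with their inputs. Livni \cite{livni} used them to prove information lower bounds in stochastic convex optimization, including bounds for individual examples. Our Gaussian inequality is of a similar nature, but applies to an arbitrary classifier, which need not estimate the mean. Our Boolean analysis uses the derivative identity behind the fingerprinting lemma \cite{DSSUV} at all orders. It replaces the usual integration by parts with an inequality that is valid for discrete priors.

The comparison of noise with random erasure in Theorem~\ref{thm:main} is due to Samorodnitsky \cite{samorodnitsky}, and was extended to general channels by Polyanskiy and Wu \cite[Theorem 20]{PW17}. We use a version for a fixed product input and include its short proof.

\section{Formal Problem Setting}

\paragraph{Notation.}
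Logarithms are natural and all spaces are standard Borel. Subscripts index examples and superscripts $u\in[d]$ index coordinates. We write $X_T=(X_i)_{i\in T}$. The letters $c$ and $K$ denote positive constants that may change between occurrences; they never depend on $d$, $n$, $k$ or the algorithm.

\paragraph{Formal setting.}
We use the model of \cite{FKL}. A problem $\bP=(\Pcal_\theta)_{\theta\sim\Psi}$ consists of a family of distributions and a prior. An algorithm $\Acal$ receives $X_{1:n}\sim\Pcal_\theta^n$ and outputs a model $M$, which determines a binary classifier. The classifier should output $1$ on a fresh example $X\sim\Pcal_\theta$, and $0$ on an independent draw from $\Pcal_0=\E_\theta\Pcal_\theta$. The error $\err(\Acal,\bP)$ is the average of the two failure probabilities, taken over all randomness including $\theta$.

For $1\le k\le n$ define
\[
\mem_{n,k}(\Acal,\bP)=\binom nk^{-1}\sum_{|T|=k}I(M;X_T\mid\theta),\qquad
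\mem_{n,k}(\bP)=\inf_{\Acal:\ \err(\Acal,\bP)\le1/3}\mem_{n,k}(\Acal,\bP),
\]
and let $\mem_n=\mem_{n,n}$. We omit the arguments $(\Acal,\bP)$ when they are clear.

We use three standard observations. First, a classifier with error $\alpha\le1/2$ distinguishes the law of $(M,X)$ from the product of its marginals with advantage $1-2\alpha$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
I(M;X)\ge2(1-2\alpha)^2,\quad\text{which is at least $2/9$ when $\alpha\le1/3$.}
\end{equation}
Second, the examples are independent given $\theta$. Hence $\mem_{n,k}-\mem_{n,k-1}$ is the average of $I(M,X_T;X_i\mid\theta)$ over $|T|=k-1$ and $i\notin T$, where $\mem_{n,0}=0$. These increments are nondecreasing in $k$, which gives a form of Han's inequality:
\begin{equation}\label{eq:han}
\mem_{n,k}\ \ge\ \frac{k}{k'}\,\mem_{n,k'}\qquad(1\le k'\le k\le n).
\end{equation}
Third, $I(M;X)$ and $I(M;\theta)$ are suprema over finite quantizations of $M$, and quantizing $M$ does not increase memorization. In the proofs of lower bounds we therefore assume that $M$ takes finitely many values.

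\section{General Framework: SDPIs and Memorization of Subsets}\label{sec:framework}

\begin{definition}
A pair $(A,B)$ satisfies $\rho$-SDPI if $I(W;A)\le\rho\,I(W;B)$ for every Markov chain $A\to B\to W$.
\end{definition}

By averaging over $W$, it suffices that the channel from $B$ to $A$ contracts the KL divergence from the law of $B$ by a factor $\rho$.

\begin{fact}[{\cite[Examples 33.2 and 33.7, Proposition 33.11]{PW}}]\label{fact:sdpi}
Two jointly Gaussian scalars, or two uniform signs, with correlation $\beta$ satisfy $\beta^2$-SDPI. If the pairs $(A^u,B^u)$ are independent and each satisfies $\rho$-SDPI, then so does $((A^u)_u,(B^u)_u)$.
\end{fact}

\subsection{SDPIs imply Memorization of Small Subsets}

\begin{definition}
Let $\gamma_1,\dots,\gamma_n\in[0,1]$. A \emph{$\gamma_{1:n}$-refinement} of the training set is a sequence $Y_{1:n}$ such that:
\begin{itemize}
\item given $\theta$, the variables $Y_1,\dots,Y_n,X$ are independent;
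\item $X_i=\Phi_i(Y_i)$, where the maps $\Phi_i$ use fresh randomness and do not depend on $\theta$;
\item conditionally on each value of $\theta$, the pair $(Y_i,X_i)$ satisfies $\gamma_i$-SDPI.
\end{itemize}
\end{definition}

A refinement is a dominating variable in the sense of \cite{FKL} that acts on each example separately. The third condition measures how much is lost in passing from it to the data. That loss is the source of our improvement.

\begin{theorem}\label{thm:main}
Let $\bP$ be a learning problem with a $\gamma_{1:n}$-refinement $Y_{1:n}$ such that, for some $\tau,\rho\in(0,1]$:
\begin{enumerate}
\item (Data generation SDPI) $(\theta,Y_{1:n})$ satisfies $\tau$-SDPI.
\item (Test/train SDPI) $(X,Y_{1:n})$ satisfies $\rho$-SDPI.
\end{enumerate}
Let $T$ contain each $i\in[n]$ independently with probability $\gamma_i$. Then the output $M$ of every algorithm satisfies
\[
\E_T\,I(M;X_T\mid\theta)\ \ge\ \max\left\{\frac{1-\tau}{\rho}\,I(M;X),\ \frac{1-\tau}{\tau}\,I(M;\theta)\right\}.
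\]
\end{theorem}

\begin{proof}
The model is a randomized function of $Y_{1:n}$. As in \cite{FKL}, the chain rule and the two SDPIs give
\begin{equation}\label{eq:step1}
\begin{split}
I(M;Y_{1:n}\mid\theta)&=I(M;Y_{1:n})-I(M;\theta)\ \ge\ (1-\tau)I(M;Y_{1:n})\\
&\ge(1-\tau)\max\{I(M;X)/\rho,\ I(M;\theta)/\tau\}.
\end{split}
\end{equation}
Now condition on a value of $\theta$. Fix $i$, and let $V$ be any collection of variables $X_l$ and $Y_l$ with $l\ne i$. Then $V$ is independent of $(Y_i,X_i)$, and $Y_i\to X_i\to(M,V)$ is a Markov chain. Therefore
\begin{align*}
I(M;V,Y_i)&=I(M;V)+I(M,V;Y_i)\\
&\le I(M;V)+\gamma_i\,I(M,V;X_i)
=(1-\gamma_i)\,I(M;V)+\gamma_i\,I(M;V,X_i).
\end{align*}
Thus the expected information does not decrease if we replace $Y_i$ by $X_i$ with probability $\gamma_i$ and delete it otherwise. Doing this for $i=1,\dots,n$ in turn yields $I(M;Y_{1:n})\le\E_TI(M;X_T)$. Average over $\theta$ and combine with \eqref{eq:step1}.
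\end{proof}

The two hypotheses enter only in \eqref{eq:step1}. Consequently the version of \cite[Theorem 3.7]{FKL} for approximate SDPIs extends in the same way, with the same additive term.

For product distributions, a refinement can be built from additional examples.

\begin{corollary}\label{cor:free}
Suppose that every $\Pcal_\theta$ is a product of distributions on finite sets whose nonzero probabilities are at least $p$. Let $m\ge1/p$ be an integer and let $N=mn$. If $(\theta,X_{1:N})$ satisfies $\tau_N$-SDPI and $(X,X_{1:N})$ satisfies $\rho_N$-SDPI, then every algorithm on $n$ examples satisfies
\[
\E_T\,I(M;X_T\mid\theta)\ge\frac{1-\tau_N}{\rho_N}\,I(M;X),
\]
where $T$ contains each $i\in[n]$ independently with probability $1/(mp)$.
\end{corollary}

\begin{proof}
Let $Y_i$ be a batch of $m$ examples. Form $X_i$ by copying each coordinate from an independently and uniformly chosen member of the batch. Then $X_i\sim\Pcal_\theta$.

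Fix $\theta$ and a coordinate $u$ with law $P$. The channel from $X_i^u$ back to $Y_i^u$ sends a law $Q\ll P$ to the law $\widetilde Q$ with density $\frac1m\sum_{a=1}^mQ(y_a)/P(y_a)$ with respect to $P^m$. Hence
\[
\KL(\widetilde Q\|P^m)\le\chi^2(\widetilde Q\|P^m)=\frac{\chi^2(Q\|P)}m\le\frac{2\,d_{\mathrm{TV}}(Q,P)^2}{mp}\le\frac{\KL(Q\|P)}{mp}.
\]
By Fact~\ref{fact:sdpi}, $Y_{1:n}$ is a refinement with $\gamma_i=1/(mp)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Lower Bounds via Flat Polynomials}

In a \emph{product problem}, the parameters $\theta^1,\dots,\theta^d$ are i.i.d.\ and $\Pcal_\theta=\prod_uP_{\theta^u}$. For $0<\lambda\le1/2$, we call it \emph{$\lambda$-bounded} if $(1-\lambda)P_t\le(1+\lambda)P_{t'}$ for all $t,t'$.

Our main example is \emph{Boolean clustering with prior $\psi$}, denoted $\bP_\psi$. Here $\psi$ is a distribution on $[-1,1]$ with mean zero and positive variance, $\theta^u\sim\psi$, and $P_t$ is the law of a sign with mean $\lambda t$. The Boolean clustering problem $\PB$ of \cite{FKL} is the case where $\psi$ is uniform on $\{\pm1\}$.

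\begin{definition}
A real polynomial $f$ is \emph{$j$-flat} if its derivatives of orders $1,\dots,j$ vanish on the support of $\psi$. Write $Lf=\E_{t\sim\psi}[tf(t)]$. Let $D_j=D_j(\psi)$ be the least degree of a $j$-flat polynomial with $Lf\ne0$, and $\infty$ if there is none.
\end{definition}

We have $D_0=1$. If the support is infinite, then $D_j=\infty$ for $j\ge1$. If it has $s$ points, then
\begin{equation}\label{eq:Dj}
sj+1\le D_j\le s(j+1)-1 .
\end{equation}
For the lower bound, $Lf\ne0$ forces $f'\neq0$, and $f'$ has at least $sj$ zeros counted with multiplicity. For the upper bound, Hermite interpolation gives a $j$-flat $f$ with $f(t)=t$ on the support. In particular, $D_j=2j+1$ for $\PB$.

\begin{theorem}\label{thm:product}
Let $0<\lambda\le1/2$ and $1\le j\le k\le n$, where $k=1$ or $k\le n^2\lambda^2$. Suppose that either
\begin{enumerate}
\item[(a)] $\bP$ is a $\lambda$-bounded product problem and $D=2j+1$; or
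\item[(b)] $\bP=\bP_\psi$ and $D$ is an integer with $j<D\le D_j(\psi)$.
\end{enumerate}
Then every algorithm satisfies
\[
I(M;X)\ \le\ K\lambda^2\left[\Big(\frac{n^2\lambda^2}{k}\Big)^{j}\mem_{n,k}(\Acal,\bP)+d\,(n\lambda^2)^{D}\right].
\]
The constant $K$ depends only on $j$ in case (a), and only on $\psi,j,D$ in case (b).
\end{theorem}

The proof is in Appendix~\ref{app:product}. Its idea is that the probability of each output is a polynomial in the bias of a coordinate, and memorization of $k$ examples controls the first $k$ derivatives of this polynomial on the support of the prior. A learner that memorizes little must therefore use nearly flat polynomials. These carry signal only through terms of degree at least $D$, and $n$ examples supply only $O((n\lambda^2)^D)$ of such signal per coordinate.

\section{Applications}

As in \cite{FKL}, the main case is $\lambda=Cd^{-1/4}$ for a large constant $C\ge1$, where one example suffices for learning. Throughout this section $d$ is sufficiently large in terms of the other constants.

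\subsection{Gaussian Clustering}

The problem $\PG$ has $\theta\sim\Ncal(0,\mathrm{Id})$ and $\Pcal_\theta=\Ncal(\lambda\theta,(1-\lambda^2)\mathrm{Id})$ on $\mathbb R^d$.

\begin{theorem}\label{thm:gauss}
The following hold in $\PG$ for every $n$.
\begin{itemize}
\item For every $\lambda\in(0,1)$ and every algorithm,
\[
\sum_{i=1}^n\sqrt{I(M;X_i\mid\theta)}\ \ge\ \frac{\sqrt{1-\lambda^2}}{\lambda^2}\,\sqrt{I(M;X)} .
\]
\item Let $\lambda=Cd^{-1/4}$ with $C\ge7$, and let $b_1,\dots,b_n\ge0$ satisfy $\sum_i\sqrt{b_i}\ge40/\lambda^2$. Then some algorithm has error at most $0.01$ and $I(M;X_T\mid\theta)\le\sum_{i\in T}b_i$ for all $T$.
\item For this $\lambda$, $\mem_{n,k}(\PG)=\Theta(kd/n^2)$ for all $1\le k\le n$.
\end{itemize}
\end{theorem}

By Cauchy--Schwarz and \eqref{eq:han}, the first item implies $\mem_n\ge\frac{1-\lambda^2}{\lambda^4n}I(M;X)$. This is \eqref{eq:FKL} for $\PG$, with exactly the coefficient obtained in \cite{FKL}. The proof, in Appendix~\ref{app:gauss}, splits the noise of each example into two parts to obtain a refinement, and then lets every $\gamma_i$ tend to zero.

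\subsection{Boolean Clustering}

When $D_j$ is finite, put $n_j=d^{\frac12-\frac1{2D_j}}$. Thus $n_0=1$, and $n_j=d^{j/(2j+1)}$ for $\PB$. Recall that $r=k\sqrt d/n^2$, so that $kd/n^2=r\sqrt d$.

\begin{theorem}\label{thm:bool}
Fix $\psi$, and let $\lambda=Cd^{-1/4}$ with $C$ sufficiently large in terms of $\psi$. The following hold for $1\le k\le n$, with constants depending only on $\psi,C,j,\epsilon$.
\begin{itemize}
\item Suppose that $\psi$ has finite support. For each $j\ge1$ there are $c_j>0$ and $K_j\ge1$, with $K_1=1$, such that for $K_jn_{j-1}\le n\le c_jn_j$ and $k\ge j$,
\[
\mem_{n,k}(\bP_\psi)=\Theta\big(\sqrt d\,\min\{r,r^j\}\big).
\]
For every $n\ge K_jn_{j-1}$, some algorithm with error at most $0.01$ has $\mem_{n,k}=0$ for all $k<j$.
\item Suppose that $\psi$ has infinite support. For each $\epsilon>0$ and $n\le d^{1/2-\epsilon}$, $\mem_{n,k}(\bP_\psi)=\Theta(kd/n^2)$.
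\item For all $n\le c\sqrt d$ and $k\ge Kn^2/\sqrt d$, $\mem_{n,k}(\PB)=\Theta(kd/n^2)$.
\end{itemize}
\end{theorem}

Consider $\PB$ with $n=\lceil K_2d^{1/3}\rceil$. The hypotheses of \eqref{eq:FKL} hold with $\tau=o(1)$ and $\rho=O(d^{-2/3})$ (see Appendix~\ref{app:boollower}), so $\mem_n=\Omega(d^{2/3})$. Yet there is an accurate learner for which $(\theta,M,X_i)$ and $(\theta,M,X)$ have the same law for every $i$. A membership test that sees the model, the distribution and one candidate then has no advantage at all. In particular, the two SDPIs at sample size $n$ cannot by themselves imply memorization of an individual example.

Such learners must, however, memorize much more about the training set as a whole.

\begin{theorem}\label{thm:price}
In the setting of Theorem~\ref{thm:bool}, let $\psi$ have finite support, let $D=D_1(\psi)$, and fix $\epsilon>0$.
\begin{itemize}
\item If $n\le d^{1/2-\epsilon}$, every algorithm with error at most $1/3$ satisfies
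\[
\mem_{n,1}\ge c\,d/n^2\qquad\text{or}\qquad\mem_n\ge d^{(D+1)/2-\epsilon}/n^D .
\]
\item If $Kn_1\le n\le c\sqrt d$, some algorithm with error at most $0.01$ has $\mem_{n,1}=0$ and $\mem_n=O(d^{(D+1)/2}/n^D)$.
\end{itemize}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:bool}. The learners release one random sign per coordinate. Its expectation, as a function of the bias, is an exactly flat polynomial.

\subsection{Sparse Boolean Hypercube}

In the problem $\bP_{\mathrm{sB}}$ of \cite{BBFST,FKL}, each coordinate is independently frozen to a random sign with probability $C/\sqrt d$, and $\Pcal_\theta$ is uniform on the resulting subcube. For large $C$, one example suffices for error $0.01$ \cite[Theorem 4.4]{FKL}.

\begin{proposition}
If $\ell\le n$ is odd, then $\mem_{n,k}(\bP_{\mathrm{sB}})=0$ for all $k<\ell$.
\end{proposition}

\begin{proof}
Let $V$ be the coordinate-wise product of $X_1,\dots,X_\ell$. Since $\ell$ is odd, $V$ takes the frozen value in every frozen coordinate. If $|T|<\ell$, one of the factors lies outside $T$, so $V\sim\Pcal_\theta$ conditionally on $(\theta,X_T)$. Run the single-example learner on $V$.
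\end{proof}

\section{Discussion}

Gaussian and Boolean clustering require about the same information about the training set when $n\lesssim\sqrt d$, but their consequences for individuals differ. In the Gaussian problem, some of this information must always concern single examples. In the Boolean problem, with about $d^{1/3}$ examples it can be moved entirely into joint properties of several examples, at the cost of increasing its total amount. This relies on exact knowledge of the finitely many possible biases. By Theorem~\ref{thm:bool}, it is impossible for $n\le d^{1/2-\epsilon}$ under any fixed prior with infinite support.

We have located the thresholds only up to constant factors, and have not determined the behavior inside these windows. We also leave open the factor $d^\epsilon$ in Theorem~\ref{thm:price}, and the range $n\ge d^{1/2-o(1)}$ for general priors with infinite support. Like those of \cite{FKL}, our lower bounds are information-theoretic and do not provide an efficient extraction attack.

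\appendix

\section{Proofs for Section~\ref{sec:framework}}\label{app:product}

We prove Theorem~\ref{thm:product}. Here and in Appendix~\ref{app:bool} we write $\xi=n\lambda^2$.

\subsection{One Boolean coordinate}

For $|\mu|\le1/2$, let $\pi_\mu$ be the law of $n$ independent signs $Z=Z_{1:n}$ with mean $\mu$. Put $\sigma^2=1-\mu^2$ and $\chi_S=\prod_{i\in S}(Z_i-\mu)/\sigma$. The functions $\chi_S$ are orthonormal under $\pi_\mu$. Since $\pi_{\mu+\eta}/\pi_\mu=\prod_i(1+\eta\chi_{\{i\}}/\sigma)$, every function $g$ satisfies
\begin{equation}\label{eq:deriv}
\frac{d^l}{d\mu^l}\,\E_\mu g=l!\,\sigma^{-l}\,\E_\mu\Big[g\sum_{|S|=l}\chi_S\Big].
\end{equation}

In this subsection, $M$ is a finite-valued randomized function of $Z$ whose kernel does not depend on $\mu$. We discard values that are never output, and define
\[
p_m(\mu)=\Pr\nolimits_\mu[M=m],\qquad J_l(\mu)=\sum_m\frac{p_m^{(l)}(\mu)^2}{p_m(\mu)},\qquad \iota_k(\mu)=\E_{|T|=k}\,I_\mu(M;Z_T).
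\]
Thus $J_1$ is the Fisher information of $M$. Barnes and \"Ozg\"ur \cite{BO} bounded Fisher information by mutual information. We need such a bound for higher derivatives and for subsets.

\begin{lemma}\label{lem:J}
For integers $1\le l\le k\le n$ and $R\ge1$, and a constant $K$ depending only on $l$ and $R$,
\[
J_l(\mu)\le K\,(n^2/k)^l\,\big(\iota_k(\mu)+(k/n)^R\big).
\]
Moreover, $J_1(\mu)\le Kn^2\iota_1(\mu)$.
\end{lemma}

\begin{proof}
Let $T$ be a uniformly random $k$-subset of $[n]$, independent of $(Z,M)$. Define
\[
e_T=\binom kl^{-1/2}\sum_{S\subseteq T,\,|S|=l}\chi_S,\qquad W=\E_T[e_T^2],
\]
and put $a(m)=\E[e_T\mid M=m]$ and $w(m)=\E[W\mid M=m]$. Each $e_T$ has mean $0$ and variance $1$, and $\sum_{|S|=l}\chi_S=\binom nl\binom kl^{-1/2}\E_Te_T$. By \eqref{eq:deriv} and $\binom kl\ge(k/l)^l$,
\[
J_l(\mu)\le K(n^2/k)^l\,\E\,a(M)^2 .
\]
Let $P$ be the law of $(T,Z_T)$, and let $Q_m$ be its law given $M=m$. Then $\E\,\KL(Q_M\|P)=\iota_k(\mu)$. By Cauchy--Schwarz,
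\[
a(m)^2\le\sum(\sqrt{Q_m}-\sqrt P)^2\cdot\sum e_T^2(\sqrt{Q_m}+\sqrt P)^2\le\KL(Q_m\|P)\cdot2(w(m)+1).
\]
If $l=k=1$, then $e_T^2\le3$, which proves the last claim.

In general, we use this bound when $w(m)\le2$. When $w(m)>2$, we use $a(m)^2\le w(m)\le2(w(m)-1)^{2R}$. Jensen's inequality then gives
\[
\E\,a(M)^2\le6\,\iota_k(\mu)+2\,\E(W-1)^{2R}.
\]
Following Hoeffding \cite{hoeffding}, write $W$ as the average, over permutations of $[n]$, of the mean of $e_T^2$ over $b=\lfloor n/k\rfloor$ disjoint blocks $T$. For each permutation the $b$ terms are i.i.d. By Jensen's inequality and the Marcinkiewicz--Zygmund inequality,
\[
\E(W-1)^{2R}\le Kb^{-R}\,\E(e_T^2-1)^{2R}.
\]
A polynomial $e$ of degree $l$ in independent signs, each taking both values with probability at least $1/4$, satisfies $\|e\|_q\le(2\sqrt q)^l\|e\|_2$ for $q\ge2$ \cite[Theorem 10.21]{odonnell}. So the last expectation is at most $K$. Since $b\ge n/(2k)$, the lemma follows.
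\end{proof}

Fix integers $1\le j<D\le D_j(\psi)$ and $R\ge D$, and let $\Lambda=\{1,\dots,j\}\cup\{D,\dots,R-1\}$. Constants may now depend on $\psi,j,D,R$.

\begin{lemma}\label{lem:quad}
Every real polynomial $f$ satisfies
\[
|Lf|\le K\Big(\sum_{l\in\Lambda}\E_\psi|f^{(l)}|+\int_{-1}^1|f^{(R)}(z)|\,dz\Big).
\]
\end{lemma}

\begin{proof}
Consider the seminorm $\|f\|=\sum_{l\in\Lambda}\E_\psi|f^{(l)}|$ on polynomials of degree less than $R$. Suppose that $\|f\|=0$. Then $f$ is $j$-flat. Also $\deg f<D$, because otherwise its derivative of order $\deg f\in\Lambda$ would be a nonzero constant. Hence $Lf=0$ by the definition of $D_j$. The space is finite-dimensional, so $|Lf|\le K\|f\|$ on it.

For general $f$, apply this to its Taylor polynomial of degree $R-1$ at $0$. On $[-1,1]$, the remainder and its derivatives of order less than $R$ are bounded by $\int_{-1}^1|f^{(R)}|$.
\end{proof}

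\begin{lemma}\label{lem:one}
Let $t\sim\psi$ and $Z\sim\pi_{\lambda t}$, and put $\Ecal=\E\big[(\E[t\mid M])^2\big]$. If $\xi\le1$, then
\begin{equation}\label{eq:one1}
\Ecal\le K\Big(\sum_{l\in\Lambda}\lambda^{2l}\,\E_\psi J_l(\lambda t)+\xi^R\Big).
\end{equation}
If $j\le k\le n$, and $k=1$ or $k\le n^2\lambda^2$, then for every value of $\xi$,
\begin{equation}\label{eq:one2}
\Ecal\le K\Big((n^2\lambda^2/k)^j\,\E_\psi\iota_k(\lambda t)+\xi^D\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $f_m(t)=p_m(\lambda t)$ and $\bar p_m=\E_\psi f_m$, so that $\Ecal=\sum_m(Lf_m)^2/\bar p_m$. Apply Lemma~\ref{lem:quad} to each $f_m$. By Cauchy--Schwarz, $(\E_\psi|f_m^{(l)}|)^2\le\bar p_m\,\E_\psi[(f_m^{(l)})^2/f_m]$, which gives the sum in \eqref{eq:one1}. For the integral term it suffices to show that
\begin{equation}\label{eq:rem}
\sum_m p_m^{(R)}(\mu)^2/\bar p_m\le Kn^R\qquad\text{for }|\mu|\le\lambda .
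\end{equation}
We have $\pi_\mu(z)=2^{-n}(1-\mu^2)^{n/2}\exp(\operatorname{artanh}(\mu)\sum_iz_i)$. Since $\lambda\le1/2$ and $\xi\le1$, this is at least $2^{-n-1}$ when $|\mu|\le\lambda$ and $\mu\sum_iz_i\ge0$. The prior has positive mass on both sides of $0$, so $\bar\pi(z):=\E_\psi\pi_{\lambda t}(z)\ge c2^{-n}$ for every $z$.

By Cauchy--Schwarz, $p_m^{(R)}(\mu)^2\le\bar p_m\sum_z\Pr[M=m\mid z]\,(\partial_\mu^R\pi_\mu(z))^2/\bar\pi(z)$. Sum over $m$, and apply Parseval's identity to the $R$-th derivative of $2^n\pi_\mu(z)=\sum_S\mu^{|S|}\prod_{i\in S}z_i$. The left side of \eqref{eq:rem} is then at most
\[
K2^n\sum_z(\partial_\mu^R\pi_\mu(z))^2=K\sum_{i=R}^n\binom ni\Big(\frac{i!}{(i-R)!}\Big)^2\mu^{2(i-R)}\le Kn^R\sum_{i\ge R}\frac{i^{2R}}{i!},
\]
where we used $n\mu^2\le1$. This proves \eqref{eq:rem} and \eqref{eq:one1}.

Since $\Ecal\le1$, \eqref{eq:one2} is trivial for $\xi>1$. Otherwise take $R=D$ in \eqref{eq:one1} and in Lemma~\ref{lem:J}. If $k=1$, then $j=1$, and the last claim of that lemma suffices. If $k\le n^2\lambda^2$, then $x:=n^2\lambda^2/k\ge1$ and $k/n\le\xi$. So for $l\le j$,
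\[
\lambda^{2l}J_l\le K\big(x^l\iota_k+\xi^l(k/n)^{D-l}\big)\le K\big(x^j\iota_k+\xi^D\big).\qedhere
\]
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:product}}

Let $\theta^{-u}$ denote all coordinates of $\theta$ except the $u$-th. In any product problem,
\begin{equation}\label{eq:tensor}
I(M;X)\le\sum_uI(M;X^u\mid\theta^{-u}),\qquad \sum_uI(M;X_T^u\mid\theta)\le I(M;X_T\mid\theta).
\end{equation}
For the first inequality, independence of the coordinates gives $I(M;X)=\sum_uI(M,X^{<u};X^u)$. The vector $X^{<u}$ is generated from $\theta^{-u}$ with fresh randomness, so each term is at most $I(M,\theta^{-u};X^u)=I(M;X^u\mid\theta^{-u})$. The second inequality holds because the columns $X_T^u$ are independent given $\theta$.

Given $\theta^{-u}$, the model is a randomized function of the column $X_{1:n}^u$ whose kernel does not depend on $\theta^u$. By \eqref{eq:tensor}, it therefore suffices to prove the theorem for $d=1$.

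\paragraph{Case (b).}
Here $X$ is a uniform sign. Bounding KL divergence by $\chi^2$-divergence gives
\begin{equation}\label{eq:chi}
I(M;X)\le\E\big[(\E[X\mid M])^2\big]=\lambda^2\Ecal,
\end{equation}
and \eqref{eq:one2} completes the proof.

\paragraph{Case (a).}
Let $t,t'$ be independent draws from the prior. Put $q_m(t)=\Pr[M=m\mid t]$, $\bar q_m=\E q_m(t)$ and $\varphi_t=dP_t/d\Pcal_0-1$. Then $|\varphi_t|\le4\lambda$ and $\E_t\varphi_t=0$, so $|\E_t[\varphi_tq_m(t)]|\le4\lambda\,\E|q_m(t)-q_m(t')|$. The $\chi^2$ bound and Cauchy--Schwarz give
\begin{equation}\label{eq:pairs}
I(M;X)\le\sum_m\frac{\E_{\Pcal_0}\big(\E_t[\varphi_tq_m(t)]\big)^2}{\bar q_m}\le64\lambda^2\,\E_{t,t'}\left[\frac12\sum_m\frac{(q_m(t)-q_m(t'))^2}{q_m(t)+q_m(t')}\right].
\end{equation}
Fix $t,t'$. We use the reduction to randomized response from \cite{KOV}. By $\lambda$-boundedness,
\[
\Phi(+1)=\frac{(1+\lambda)P_t-(1-\lambda)P_{t'}}{2\lambda},\qquad \Phi(-1)=\frac{(1+\lambda)P_{t'}-(1-\lambda)P_t}{2\lambda}
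\]
are probability distributions. The channel $\Phi$ maps a sign of mean $\lambda$ to $P_t$, and a sign of mean $-\lambda$ to $P_{t'}$.

Generating $X_i\sim\Phi(Z_i)$ makes $M$ a randomized function of $Z$. The bracket in \eqref{eq:pairs} is its quantity $\Ecal$ for the uniform prior on $\{\pm1\}$, which has $D_j=2j+1$. Under either mean, $I(M;Z_T)\le I(M;X_T)$ by data processing. Apply \eqref{eq:one2} and average over $t,t'$. \qed

\section{Proof of Gaussian Clustering Application}\label{app:gauss}

We prove Theorem~\ref{thm:gauss}. In this section $\sigma^2=1-\lambda^2$.

\subsection{Gaussian memorization lower bound}

For $\gamma_i\in(0,1]$ and independent standard Gaussian vectors $G_i,G_i'$, let
\[
Y_i=\lambda\theta+\sigma\sqrt{\gamma_i}\,G_i,\qquad X_i=Y_i+\sigma\sqrt{1-\gamma_i}\,G_i' .
\]
Given $\theta$, corresponding coordinates of $Y_i$ and $X_i$ have correlation $\sqrt{\gamma_i}$. By Fact~\ref{fact:sdpi}, this is a $\gamma_{1:n}$-refinement.

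Let $\Gamma=\sum_i1/\gamma_i$ and $U=\Gamma^{-1}\sum_iY_i/\gamma_i$. Given $\theta$, we have $U\sim\Ncal(\lambda\theta,(\sigma^2/\Gamma)\mathrm{Id})$. The squared correlation of $U^u$ with $\theta^u$ is $\tau=\lambda^2\Gamma/(\lambda^2\Gamma+\sigma^2)$, and with $X^u$ it is $\rho=\lambda^2\tau$. The residuals $Y_i-U$ are independent of $(\theta,X,U)$. Hence any randomized function $W$ of $Y_{1:n}$ is a randomized function of $U$, and $I(W;U)\le I(W;Y_{1:n})$. By Fact~\ref{fact:sdpi}, both hypotheses of Theorem~\ref{thm:main} hold, so
\[
\E_T\,I(M;X_T\mid\theta)\ge\frac{\sigma^2}{\lambda^4\Gamma}\,I(M;X).
\]
Write $I_i=I(M;X_i\mid\theta)$, fix weights $w_i>0$, and take $\gamma_i=\eta w_i$. Since $M$ is finite-valued, the left side is $\eta\sum_iw_iI_i+O(\eta^2)$ as $\eta\to0$. Therefore
\[
\Big(\sum_iw_iI_i\Big)\Big(\sum_i\frac1{w_i}\Big)\ge\frac{\sigma^2}{\lambda^4}\,I(M;X).
\]
Taking $w_i=(I_i+\delta)^{-1/2}$ and $\delta\to0$ proves the first item. With \eqref{eq:pinsker} and Cauchy--Schwarz, it gives $\mem_{n,1}(\PG)=\Omega(d/n^2)$. The lower bound in the third item then follows from \eqref{eq:han}.

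\subsection{Gaussian memorization upper bound}

We use a weighted version of the noise-addition algorithm in \cite{FKL}, which is credited there to Lattimore. By decreasing the $b_i$, assume that $\sum_i\sqrt{b_i}=40/\lambda^2$. Put $w_i=\sqrt{b_i/d}$, so that $\sum_iw_i=40/C^2\le1$. The algorithm outputs $V=\sum_iw_iX_i+G$ for a fresh standard Gaussian $G$. It labels $x$ positive if $\langle V,x\rangle\ge20\sqrt d$.

Given $\theta$, the vector $V$ is $\sum_{i\in T}w_iX_i$ plus independent isotropic Gaussian noise of variance at least $1$. Thus
\[
I(V;X_T\mid\theta)\le\frac d2\log\Big(1+\sum_{i\in T}w_i^2\Big)\le\sum_{i\in T}b_i .
\]
Each coordinate of $V$ is a centered Gaussian of variance at most $2$. For a positive or a null test point, $\langle V,x\rangle$ is therefore a sum of $d$ i.i.d.\ terms of variance at most $3$. Its mean is $d\lambda^2\sum_iw_i=40\sqrt d$ in the first case and $0$ in the second. By Chebyshev's inequality, the error is at most $3/400$. This proves the second item, and $b_i=1600/(\lambda^4n^2)$ gives the upper bound in the third. \qed

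\section{Proof of Boolean Clustering Application}\label{app:bool}

We prove Theorems~\ref{thm:bool} and~\ref{thm:price}. For finite $D_j$ we will use the identity
\begin{equation}\label{eq:thr}
d\lambda^2\xi^{D_j}=C^{2D_j+2}\,(n/n_j)^{D_j}.
\end{equation}

\subsection{Boolean memorization upper bounds}

\begin{lemma}\label{lem:flat}
Let $j\ge0$ and $D=D_j(\psi)<\infty$. Suppose that $\xi\le c$ and, if $j\ge1$, that $n\ge K$. Then there is a symmetric function $g:\{\pm1\}^n\to[-\frac12,\frac12]$ such that the polynomial $f(t)=\E_{\lambda t}\,g$ is $j$-flat and satisfies
\[
Lf\ge c\,\xi^{D/2},\qquad |f^{(l)}(t)|\le K\xi^{D/2}\quad(|t|\le1,\ 0\le l\le D).
\]
The constants depend only on $\psi$ and $j$.
\end{lemma}

\begin{proof}
We first construct bounded functions whose expectations are nearly monomials. For $\omega\in\{0,\dots,D\}$, the expectation of $\exp(\mathrm i\omega\sum_iZ_i/\sqrt n)$ under $\pi_{v/\sqrt n}$ is the polynomial
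\[
Q_\omega(v)=\Big(\cos\frac\omega{\sqrt n}+\frac{\mathrm iv}{\sqrt n}\sin\frac\omega{\sqrt n}\Big)^n .
\]
For complex $v$ we have $|Q_\omega(v)|\le e^{\omega|v|}$, so all its coefficients have modulus at most $e^D$. As $n\to\infty$, the coefficient of $v^b$ tends to $e^{-\omega^2/2}(\mathrm i\omega)^b/b!$. For $0\le\omega,b\le D$, these limits form a rescaled Vandermonde matrix. The matrix of coefficients thus has a uniformly bounded inverse for $n\ge K$. When $j=0$ we have $D=1$, and the matrix is triangular with nonzero diagonal for every $n\ge1$, so no restriction on $n$ is needed.

Taking linear combinations and real parts, we obtain real symmetric functions $g_0,\dots,g_D$ with $|g_b|\le K$ and
\[
\E_{v/\sqrt n}\,g_b=v^b+\sum_{i>D}c_{b,i}v^i,\qquad|c_{b,i}|\le K.
\]
For a polynomial $P(t)=\sum_{b\le D}P_bt^b$, put $\|P\|=\max_b|P_b|$ and $g_P=\sum_bP_b\,\xi^{(D-b)/2}g_b$. Assume $\xi\le1/4$. Then $|g_P|\le K\|P\|$, and substituting $v=\sqrt\xi\,t$ gives
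\[
\E_{\lambda t}\,g_P=\xi^{D/2}\,(P+\Delta P)(t).
\]
Here $\Delta$ is linear, and $\Delta P$ and its first $D$ derivatives are bounded by $K\sqrt\xi\,\|P\|$ on $[-1,1]$.

It remains to make the expectation exactly flat. Fix a $j$-flat polynomial $P^*$ of degree $D$ with $LP^*=1$. If $j=0$, take $P=P^*$. Otherwise the support has $s<\infty$ points. Let $F$ map a polynomial to the vector in $\mathbb R^{sj}$ of its derivatives of orders $1,\dots,j$ at these points. By Hermite interpolation, $F$ has a linear right inverse $H$ with values of degree at most $sj$, and $sj<D$ by \eqref{eq:Dj}. For $P=P^*+Hy$,
\[
F(P+\Delta P)=(\mathrm{Id}+F\Delta H)\,y+F\Delta P^* .
\]
Both $F\Delta H$ and $F\Delta P^*$ have norm $O(\sqrt\xi)$. For small $\xi$, the right side therefore vanishes for some $y$ of norm $O(\sqrt\xi)$.

In both cases, $P+\Delta P$ is $j$-flat and $L(P+\Delta P)=1+O(\sqrt\xi)\ge1/2$. Take $g$ to be a small constant multiple of $g_P$.
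\end{proof}

\paragraph{The algorithm $\Acal_j$.}
Let $g$ and $f$ be as in Lemma~\ref{lem:flat}. Put $\kappa=\lambda Lf$ and $d'=\lceil37/\kappa^2\rceil$. Then $d'\le K\lambda^{-2}\xi^{-D}$, with $K$ depending only on $\psi$ and $j$. By \eqref{eq:thr}, we have $d'\le d$ if $j=0$ and $C$ is large, or if $j\ge1$ and $n/n_j$ is large. The algorithm $\Acal_0$ will thus be defined for $1\le n\le c\sqrt d$, and $\Acal_j$ for $Kn_j\le n\le c\sqrt d$.

For each $u\le d'$, the algorithm independently draws a sign $B^u$ with mean $g(X_{1:n}^u)$. It outputs these signs, and labels $x$ positive if $\sum_{u\le d'}B^ux^u\ge d'\kappa/2$.

\paragraph{Accuracy.}
The terms $B^ux^u$ are i.i.d.\ signs. Their mean is $\kappa$ for a positive test point and $0$ for a null one. By Hoeffding's inequality, the error is at most $e^{-d'\kappa^2/8}\le0.01$.

\paragraph{Memorization.}
The coordinates are independent given $\theta$, so $I(B;X_T\mid\theta)=\sum_{u\le d'}I(B^u;X_T^u\mid\theta^u)$. Condition on $\theta^u=t$ in the support of $\psi$, and expand $g$ in the basis $\chi_S$ for $\mu=\lambda t$. By symmetry, the coefficient of $\chi_S$ is a number $\hat g_l$ depending only on $l=|S|$.

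Put $W_l=\binom nl\hat g_l^2$, so that $\sum_lW_l\le1$. By \eqref{eq:deriv}, $f^{(l)}(t)=\lambda^l\,l!\,\sigma^{-l}\binom nl\hat g_l$. Lemma~\ref{lem:flat} therefore gives $W_l=0$ for $1\le l\le j$, and $W_l\le K\xi^{D-l}$ for $l\le D$. For $|T|=k$, the $\chi^2$ bound yields
\[
I(B^u;X_T^u\mid\theta^u=t)\le\frac{\mathrm{Var}(\E[g\mid X_T^u])}{1-f(t)^2}\le\frac43\sum_{l=j+1}^k\binom kl\hat g_l^2\le\frac43\sum_{l=j+1}^k\Big(\frac kn\Big)^lW_l .
\]
This is zero for $k\le j$. In general, the terms with $l>D$ sum to at most $(k/n)^D$. The right side is thus at most $K\xi^D\sum_{l=j+1}^D(k/(n\xi))^l$, and $k/(n\xi)\le r$. Multiplying by $d'$, we obtain
\begin{equation}\label{eq:upper}
\mem_{n,k}(\Acal_j,\bP_\psi)=0\quad(k\le j),\qquad \mem_{n,k}(\Acal_j,\bP_\psi)\le K\sqrt d\sum_{l=j+1}^{D_j}r^l\quad(k\le n).
\end{equation}

In particular, $\Acal_0$ gives $O(r\sqrt d)$ for every $k$. For $j\ge2$, the algorithm $\Acal_{j-1}$ gives $O(r^j\sqrt d)$ when $r\le1$, and zero when $k<j$. The zero bound extends to all larger $n$ by ignoring the extra examples. These are all the upper bounds in Theorem~\ref{thm:bool}.

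Finally, $\Acal_1$ outputs $d'=O(d^{(D_1+1)/2}/n^{D_1})$ bits, which proves the second item of Theorem~\ref{thm:price}.

\subsection{Boolean memorization lower bounds}\label{app:boollower}

Fix an algorithm with error at most $1/3$. By \eqref{eq:pinsker}, $I(M;X)\ge2/9$.

\paragraph{Individual examples.}
Apply Theorem~\ref{thm:product}(b) with $j=k=1$. For finite support take $D=D_1$. By \eqref{eq:thr}, the additive term $Kd\lambda^2\xi^D$ is at most $1/9$ when $n\le c_1n_1$. For infinite support take an integer $D>\max\{1,1/\epsilon\}$. The additive term is then $o(1)$ when $n\le d^{1/2-\epsilon}$. In both cases $\mem_{n,1}\ge c/(n^2\lambda^4)$, and \eqref{eq:han} gives $\mem_{n,k}\ge c\,kd/n^2$. This proves the case $j=1$ of the first item of Theorem~\ref{thm:bool}, and the second item.

\paragraph{The ranges with $j\ge2$.}
Here $n\ge n_1\ge d^{1/3}$, because $D_1\ge3$. So $k'=\min\{k,\lfloor n^2/\sqrt d\rfloor\}$ satisfies $j\le k'\le n^2\lambda^2$ for large $d$. Apply Theorem~\ref{thm:product}(b) with $k'$ and $D=D_j$. By \eqref{eq:thr}, for $n\le c_jn_j$,
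\[
\mem_{n,k'}\ge c\sqrt d\,\big(k'\sqrt d/n^2\big)^j .
\]
If $r\le1$, then $k'=k$ and this is the claim. If $r>1$, then $1/2\le k'\sqrt d/n^2\le1$, and \eqref{eq:han} gives $\mem_{n,k}\ge c\,r\sqrt d$. This completes the first item.

\paragraph{Large subsets in $\PB$.}
We first establish the two SDPIs for $N\le1/(5\lambda^2)$ examples. Consider one coordinate, with a uniform sign $t$ and observations $Z_{1:N}$ of mean $\lambda t$. Put $\beta=\operatorname{artanh}\lambda\le1.1\lambda$ and $S=\sum_iZ_i$. Then $U=\E[t\mid Z]=\tanh(\beta S)$. Both $U$ and $S$ are symmetric, and $|U|\le\beta|S|$. So for real $v$,
\[
\E e^{vU}\le\E e^{v\beta S}\le\cosh(v\beta N\lambda)\,e^{v^2\beta^2N/2}\le e^{v^2\beta^2N}.
\]
For a randomized function $W$ of $Z$, the $\chi^2$ bound and the Donsker--Varadhan inequality now give
\[
I(W;t)\le\E\big[(\E[U\mid W])^2\big]\le4\beta^2N\,I(W;Z).
\]
By Fact~\ref{fact:sdpi}, the data generation SDPI holds with $\tau_N=5N\lambda^2$. Since $(X,\theta)$ satisfies $\lambda^2$-SDPI, the test/train SDPI holds with $\rho_N=5N\lambda^4$.

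For $n\le d^{0.3}$, the third item follows from the first. Otherwise, $k\ge Kn^2/\sqrt d\ge d^{0.1}$. Apply Corollary~\ref{cor:free} with $p=1/4$ and $m=\lceil8n/k\rceil$. Then $N\le9n^2/k$, so $\tau_N\le1/2$ if $K$ is large enough. The random set $T$ has expected size at most $k/2$, so $\Pr[|T|>k]\le e^{-k/6}$ by Chernoff's bound. As $I(M;X_T\mid\theta)\le nd$ for every $T$,
\[
\mem_{n,k}+nd\,e^{-k/6}\ \ge\ \E_T\,I(M;X_T\mid\theta)\ \ge\ \frac1{45N\lambda^4}\ \ge\ \frac{c\,kd}{n^2}.
\]
The term $nd\,e^{-k/6}$ is $o(1)$, whereas $kd/n^2\ge\sqrt d$. This completes the proof of Theorem~\ref{thm:bool}. \qed

\subsection{The cost of avoiding individual memorization}

It remains to prove the first item of Theorem~\ref{thm:price}. If $n\le d^{0.3}$, the first alternative holds by Theorem~\ref{thm:bool}. So assume $d^{0.3}<n\le d^{1/2-\epsilon}$, which forces $\epsilon<0.2$.

Put $\delta=\epsilon/(2D)$ and $k=\lceil nd^{-\delta}\rceil$, and fix an integer $R>\max\{D,1/\delta\}$. For large $d$,
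\[
R\le k\le n,\qquad x:=n^2\lambda^2/k\le\xi d^\delta\le1,\qquad d\,\xi^R\le1,\qquad d\,(k/n)^R\le1 .
\]
In each coordinate $u$, conditionally on $\theta^{-u}$, apply \eqref{eq:chi} and \eqref{eq:one1} with $j=1$. Bound $J_1$ by the last claim of Lemma~\ref{lem:J}. For $D\le l<R$, bound $J_l$ by the first claim of that lemma with this $k$, and use $x^l\le x^D$. Summing over the coordinates with \eqref{eq:tensor} gives
\[
\frac29\le K\lambda^2\Big(n^2\lambda^2\,\mem_{n,1}+x^D\,\mem_{n,k}+1\Big).
\]
Suppose that $\mem_{n,1}<c\,d/n^2$ for a small enough $c$. Then the first and last terms together contribute at most $1/9$. Hence, for large $d$,
\[
\mem_n\ge\mem_{n,k}\ge c\,\lambda^{-2}\xi^{-D}d^{-\epsilon/2}\ge\frac{d^{(D+1)/2-\epsilon}}{n^D}.
\]
This is the second alternative. \qed

\end{document}
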